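\documentclass[preprint,11pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DC}{\mathbf{DC}}
\newcommand{\core}{\mathcal{C}}
\newcommand{\ssd}{\succeq_{SSD}}
\newcommand{\vlow}{\underline{v}}

\begin{document}

\begin{frontmatter}

\title{Stochastic dominance core of the multiple newsvendors game with independent log-concave demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when newsvendors with independent, nonnegative demands with log-concave densities can share their pooled profit so that every coalition prefers its share to acting alone, whatever its level of risk aversion. Such payoffs form the \emph{SSD-core} of Ryz\'ak and \v{C}ern\'y. The main result states that the SSD-core, taken over all random payoffs, is nonempty if and only if a single deterministic game is balanced, namely the cost game of order quantities that maximize expected profit. Every core point of this game yields an explicit stable contract. If the densities are also symmetric, two or more newsvendors can cooperate exactly when the selling price is at least twice the purchasing price, and below this threshold we find the least subsidy that restores stability. Finally, we show that linear sharing rules can all fail where our contract succeeds, and that the characterization is false for general independent demands.
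\end{abstract}

\end{frontmatter}

\section{Introduction}

Retailers who pool their inventory increase their expected profit, but they also change the risk to which each of them is exposed. A risk-averse retailer cares about both effects, and the designer of the pool rarely knows how much weight he gives to each. It is therefore natural to ask for one contract that is acceptable under every risk-averse preference. Second-order stochastic dominance (SSD) expresses exactly this requirement \citep{hadar1969}.

Cooperative games with random coalition values go back to \citet{charnes1973}. \citet{suijs1999} equipped the players with preferences over random payoffs, and \citet{fernandez2002} defined cores through stochastic orders; see \citet{grabisch2026} for a survey. Our starting point is the \emph{SSD-core} of \citet{ryzak2024}, which consists of the payoffs whose total for each coalition dominates that coalition's own random value. They relate its nonemptiness to cores of deterministic games, mainly for payoffs linear in the value of the grand coalition and for distributions from one location-scale or scale family.

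Their main application is the multiple newsvendors problem, which is well understood when players are risk neutral. After the partial results of \citet{hartman2000}, \citet{muller2002} proved that the game of expected values has a nonempty core for every demand distribution. \citet{montrucchio2007} and \citet{chen2009} gave explicit core allocations. The game of realized values, in contrast, may have an empty core \citep{hartman2005}. For risk-averse players, stable allocations are known when the preferences are specified in advance. This is the case in \citet{zhang2018} for exponential and power utilities and, in related pooling models, in \citet{uhan2015} and \citet{blierwong2026}. These allocations depend on the preferences.

For unspecified risk aversion, the only result we know is Theorem~11 of \citet{ryzak2024}. It rewrites SSD-stability of a proportional split as a system of inequalities, assuming that the demand of every coalition is uniform. It does not say for which prices the system is solvable, or whether other contracts can do better. Its assumption also excludes independent demands, because a sum of independent uniform variables is not uniform. The authors propose other distributions and other allocation types as directions for research.

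In this paper, we settle the question for independent nonnegative demands with log-concave densities, for any number of players and with no restriction on the form of payoffs. The class contains uniform, triangular, exponential and truncated normal demands, as well as gamma, Weibull and beta demands with shape parameters at least one. Different players may have different distributions. Let $q_S$ be the order that maximizes the expected profit of coalition $S$. We prove that \emph{the SSD-core is nonempty if and only if the joint order $q_N$ can be divided among the players so that no coalition $S$ pays for more than $q_S$ units.} Each such division gives a stable contract. A player pays for his part of the stock. He receives the revenue from that part if the stock sells out, and otherwise the revenue from his expected demand given the total demand.

The contract uses the conditional mean rule of \citet{denuit2012}, and its expectation is the risk-neutral allocation of \citet{montrucchio2007} and \citet{chen2009}. The new difficulty is that the division of the stock can harm a coalition in two ways. A large part exposes it to a loss when demand is low, and a small part leaves it with little when demand is high. The center of our proof is an inequality for two independent log-concave variables. It shows that a coalition is safe from the second danger whenever its complement is safe from the first.

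Pooling is known to increase the optimal order in some cases \citep{gerchak1992,yang2009,aydin2012}. Our theorem shows that, within our class of demands, the coalitional form of this \emph{inventory anomaly} is the only obstacle to cooperation of risk-averse newsvendors.

In summary, we contribute the characterization with its contract (Theorem~\ref{thm:main}) and, for symmetric densities, an exact price threshold with the least subsidy needed below it (Theorem~\ref{thm:symmetric}). Examples~\ref{ex:discrete} and~\ref{ex:linear} show that the assumption on densities cannot simply be dropped and that nonlinear contracts are needed.

\section{Model and the order game}

We first recall the SSD-core and the newsvendors game. We then introduce the deterministic game and the payoffs that appear in our characterization, and collect the facts about log-concavity that we use.

Throughout, $N=\{1,\dots,n\}$, $x(S)=\sum_{i\in S}x_i$, $z^+=\max(z,0)$, $z^-=(-z)^+$ and $\E[X;B]=\E[X\ind_B]$. For an integrable random variable $X$, we write $Q_X(u)=\min\{z:\PP(X\le z)\ge u\}$ and $L_X(t)=\int_0^tQ_X(u)\,du$.

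\begin{defn}[Second-order stochastic dominance]\label{def:ssd}
For integrable $X,X'$, we write $X\ssd X'$ if $\E(k-X)^+\le\E(k-X')^+$ for all $k\in\R$.
\end{defn}

Equivalently, $\E u(X)\ge\E u(X')$ for all nondecreasing concave $u$. Another equivalent condition is $L_X\ge L_{X'}$ on $[0,1]$ \citep[Section~4.A]{shaked2007}.

\begin{defn}[SSD-core, \citealp{ryzak2024}]
A \emph{stochastic TU-game} $(N,v)$ assigns an integrable random variable $v(S)$ to each $S\subseteq N$, with $v(\emptyset)=0$. Its \emph{SSD-core} $\DC(v)$ consists of the integrable random vectors $x=(x_i)_{i\in N}$ such that $x(N)$ is distributed as $v(N)$ and $x(S)\ssd v(S)$ for all $S\subseteq N$.
\end{defn}

A payoff \emph{with transfer payments} has the linear form $x_i=d_i+r_i(v(N)-\E v(N))$, where $d(N)=\E v(N)$, $r\ge0$ and $r(N)=1$. The elements of $\DC(v)$ of this form make up the set $\DC^{(d,r)}(v)$.

\begin{defn}[Multiple newsvendors game]
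Let $Y_1,\dots,Y_n$ be nonnegative integrable demands and let $Y_S=\sum_{i\in S}Y_i$. Let $0<c<p$ be the purchasing and selling prices, and put $\alpha=(p-c)/p$ and $\beta=c/p=1-\alpha$. The \emph{multiple newsvendors game} is
\[
v(S)=p\min(Y_S,q_S)-cq_S,\qquad\text{where } q_S=Q_{Y_S}(\alpha).
\]
\end{defn}

The order $q_S$ maximizes the expected profit of $S$, as in \citet{ryzak2024}. It is often convenient to express the profit through the unsold stock:
\begin{equation}\label{eq:leftover}
v(S)=p\left(\alpha q_S-(q_S-Y_S)^+\right).
\end{equation}

\begin{defn}[Order game]
The \emph{order game} is the classical cost game $(N,q)$ with $q(S)=q_S$. Its \emph{cost core} is
\[
\core_{cost}(q)=\{y\in\R^n: y(N)=q_N\text{ and }y(S)\le q_S\ \ \forall S\subseteq N\}.
\]
\end{defn}

Every $y\in\core_{cost}(q)$ is nonnegative, because $y_i\ge q_N-q_{N\setminus\{i\}}\ge0$. By the theorem of \citet{bondareva1963} and \citet{shapley1967}, the cost core is nonempty if and only if the order game is \emph{balanced}, i.e.,
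\begin{equation}\label{eq:balanced}
q_N\le\sum_{S\subseteq N}\lambda_Sq_S\quad\text{whenever }\lambda\ge0\text{ and }\sum_{S\ni i}\lambda_S=1\ \ \forall i\in N.
\end{equation}

\begin{defn}[Payoff with stock shares]
For $y\in\R^n$ with $y(N)=q_N$, the \emph{payoff with stock shares $y$} is
\begin{equation}\label{eq:contract}
x^y_i=\begin{cases}
p\,\E[Y_i\mid Y_N]-cy_i&\text{if }Y_N<q_N,\\
(p-c)\,y_i&\text{if }Y_N\ge q_N.
\end{cases}
\end{equation}
\end{defn}

We have $x^y(N)=v(N)$ almost surely. The payoff depends on the realized demands only through the total sales $\min(Y_N,q_N)$, so individual demands and lost sales need not be observed.

\begin{lemma}[Log-concave densities]\label{lem:lc}
Let $X,X'$ be independent random variables with log-concave densities.
\begin{enumerate}
\item[(a)] $X+X'$ has a log-concave density, and the function $z\mapsto\PP(X>z)$ is log-concave.
\item[(b)] $\E[X\mid X+X']$ is a nondecreasing function of $X+X'$.
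\item[(c)] $Q_{X+X'}-Q_X$ is nondecreasing on $(0,1)$.
\end{enumerate}
\end{lemma}

These facts are classical. Part (a) can be found in \citet{saumard2014}, part (b) is due to \citet{efron1965}, and part (c) is due to \citet{lewis1981}; see also \citet[Section~3.B]{shaked2007}.

We use (a) in the following form, which is familiar from reliability theory \citep{barlow1975}. Let $Z$ have a log-concave density and let $\gamma=\PP(Z>0)\in(0,1)$. The function $z\mapsto\ln(\gamma/\PP(Z>z))$ is convex and strictly increasing on the interior of the support of $Z$. Its inverse
\begin{equation}\label{eq:rho}
\rho_Z(\xi)=Q_Z(1-\gamma e^{-\xi}),\qquad \xi>\ln\gamma,
\end{equation}
is thus increasing and concave, with $\rho_Z(0)=0$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E[Z\mid Z>0]=\int_0^\infty\rho_Z(\xi)e^{-\xi}\,d\xi\le\rho_Z(1).
\end{equation}

\section{Analysis of the SSD-core}

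In this section, we prove the characterization. Proposition~\ref{prop:necessary} shows that balancedness of the order game is necessary for all independent demands. Sufficiency rests on Proposition~\ref{prop:two}, an inequality between a coalition and its complement, which we derive from Lemmas~\ref{lem:saving} and~\ref{lem:selection}. The main result is Theorem~\ref{thm:main}. We then discuss its assumptions and compare our payoffs with linear ones.

We begin with the worst-case behavior of a stable payoff. The first part of the next statement was proved for uniform values and linear payoffs in \citet[Theorem~5]{ryzak2024}.

\begin{proposition}\label{prop:necessary}
Let $(N,v)$ be a stochastic TU-game for which every $\vlow(S)=\operatorname{ess\,inf}v(S)$ is finite. If $\DC(v)\neq\emptyset$, then there is $z\in\R^n$ with $z(N)=\vlow(N)$ and $z(S)\ge\vlow(S)$ for all $S$. In particular, for a multiple newsvendors game with independent demands,
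\[
\DC(v)\ne\emptyset\implies\core_{cost}(q)\ne\emptyset.
\]
\end{proposition}

\begin{proof}
Let $x\in\DC(v)$. Taking $k=\vlow(S)$ in Definition~\ref{def:ssd} gives
\begin{equation}\label{eq:floor}
x(S)\ge\vlow(S)\quad\text{almost surely}.
\end{equation}
For every $\eta>0$, the event $x(N)\le\vlow(N)+\eta$ has positive probability. Hence the compact set
\[
\{z\in\R^n: z(N)\le\vlow(N)+\eta,\ z(S)\ge\vlow(S)\ \forall S\subseteq N\}
\]
is nonempty. These sets are nested, and any point of their intersection is the required $z$.

In the newsvendors game, let $a_i=\operatorname{ess\,inf}Y_i$. By independence, $\operatorname{ess\,inf}Y_S=a(S)$, so $\vlow(S)=p\,a(S)-cq_S$. The vector $y=(pa-z)/c$ therefore lies in $\core_{cost}(q)$.
\end{proof}

For the converse, we split the players into two coalitions. Let $W$ and $V$ be the differences between their orders and their demands, and let $\delta$ be the amount of stock they save by merging. When $\delta$ is positive, we arrive at the following setting:
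\begin{equation}\label{eq:setting}
\begin{gathered}
W,V\text{ are independent and have log-concave densities},\quad\delta>0,\\
\PP(W>0)=\PP(V>0)=\PP(W+V>\delta)=\alpha=1-\beta\in(0,1).
\end{gathered}
\end{equation}
Here $Q_W(\beta)=Q_V(\beta)=0$ and $Q_{W+V}(\beta)=\delta$. Lemma~\ref{lem:lc}(c) thus yields
\begin{equation}\label{eq:dispersive}
Q_{W+V}(u)\ge\delta+\max\{Q_W(u),Q_V(u)\},\qquad u\in[\beta,1).
\end{equation}
We first show that the saving is at most the average surplus that either coalition has when it overstocks.

\begin{lemma}[Bound on the saved stock]\label{lem:saving}
Assume \eqref{eq:setting} and let $m=\E[W\mid W>0]$. Then
\begin{enumerate}
\item[(a)] $\delta\le m$;
\item[(b)] $\PP(W>k)\ge\alpha(1-k/\delta)$ for all $k\ge0$;
\item[(c)] $\delta\le\frac45m$ if $\alpha\le\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:dispersive} over $(\beta,1)$ gives $\E(W+V)^+\ge\alpha\delta+\E V^+$. We combine this with the identity
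\[
(W+V)^+=W^++V^+-\min(W^+,V^-)-\min(V^+,W^-)
\]
and obtain
\begin{equation}\label{eq:saving}
\alpha m\ge\alpha\delta+\E\min(W^+,V^-)+\E\min(V^+,W^-).
\end{equation}
This proves (a).

By (a) and \eqref{eq:jensen}, $\rho_W(1)\ge\delta$, so $\PP(W>\delta)\ge\alpha/e$. The concave function $\ln\PP(W>z)$ therefore equals $\ln\alpha-z/\delta$ at $z=0$ and is at least as large at $z=\delta$. Consequently,
\begin{equation}\label{eq:tails}
\PP(W>z)\ge\alpha e^{-z/\delta}\quad\text{and}\quad\PP(W>-z)\le\alpha e^{z/\delta},\qquad z\in[0,\delta].
\end{equation}
The first inequality proves (b) for $k\le\delta$, and (b) is trivial for $k>\delta$.

The setting is symmetric in $W$ and $V$, so \eqref{eq:tails} also holds for $V$. If $\alpha\le\frac12$, independence gives
\begin{align*}
\E\min(W^+,V^-)&=\int_0^\infty\PP(W>z)\,\PP(V<-z)\,dz\\
&\ge\alpha\int_0^{\delta\ln2}e^{-z/\delta}\left(1-\tfrac12e^{z/\delta}\right)dz=\frac{\alpha\delta(1-\ln2)}2.
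\end{align*}
The same bound holds for $\E\min(V^+,W^-)$. Now \eqref{eq:saving} yields $m\ge(2-\ln2)\delta\ge\frac54\delta$.
\end{proof}

Among all events $B$, the expectation $\E[Z;B]$ is largest for $B=\{Z>0\}$. The next lemma estimates how much is lost when $B$ has smaller probability and is also affected by noise independent of $Z$.

\begin{lemma}[Loss from noisy selection]\label{lem:selection}
Let $Z$ have a log-concave density, let $\gamma=\PP(Z>0)\in(0,1)$ and let $m=\E[Z\mid Z>0]$. Let $H$ be an event independent of $Z$ with $\PP(H)=\beta=1-\alpha\in(0,1)$. Suppose that an event $B$ and numbers $r\ge0$, $d>0$ satisfy
\[
\PP(B)=\PP(Z>r)>0\qquad\text{and}\qquad B\cap H\subseteq\{Z>r+d\}.
\]
If $d\le\frac45m$, or if $d\le m$ and $\beta\le\frac12$, then
\[
\E Z^+-\E[Z;B]\ge\beta d\,(\gamma-\PP(B)).
\]
\end{lemma}

\begin{proof}
We compare $Z$ with an exponential variable. Write $\rho=\rho_Z$ and define, for $t\in[0,1/\gamma]$,
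\[
\psi(t)=\int_t^1\rho(-\ln u)\,du,\qquad h(t)=\int_t^1(-\ln u)\,du=1-t+t\ln t.
\]
Then $\psi(0)=m$ and $h(0)=1$. Every event $C$ satisfies
\begin{equation}\label{eq:HL}
\E[Z;C]\le\int_{1-\PP(C)}^1Q_Z(u)\,du=\E Z^+-\gamma\,\psi(\PP(C)/\gamma).
\end{equation}
Put
\[
t_0=\frac{\PP(B)}\gamma,\qquad t_1=\frac{\PP(B\mid H)}\gamma,\qquad t_2=\frac{\PP(B\mid H^c)}\gamma,
\]
so that $t_0=\beta t_1+\alpha t_2$. Conditioning on $H$ or on $H^c$ does not change the distribution of $Z$. Applying \eqref{eq:HL} under both conditional probabilities, we get
\begin{equation}\label{eq:split}
\E Z^+-\E[Z;B]\ge\gamma\left(\beta\psi(t_1)+\alpha\psi(t_2)\right).
\end{equation}
Moreover, $\gamma t_1\le\PP(Z>r+d)<\PP(Z>r)=\gamma t_0$. Hence $t_1<t_0\le1$ and $t_2>t_0$.

Since $\rho$ is concave and $\rho(0)=0$, the function $\sigma(u)=\rho(-\ln u)/(-\ln u)$, defined for $u\ne1$, is nondecreasing. For $t\ne1$, the ratio $\psi(t)/h(t)$ is the average of $\sigma$ over the interval between $t$ and $1$ with weight $|\ln u|$. This ratio is therefore nondecreasing too. With $M=\psi(t_1)/h(t_1)$, we conclude that
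\begin{equation}\label{eq:M}
M\ge m,\qquad\psi(t_1)=Mh(t_1),\qquad\psi(t_2)\ge Mh(t_2),
\end{equation}
and that $M\ge\sigma(t_1)$ if $t_1>0$.

Let $\lambda=d/M$. We claim that $t_1\le e^{-\lambda}t_0$. This is clear if $t_1=0$. Otherwise, put $\xi_j=-\ln t_j$ for $j=0,1$. Then $0\le\xi_0<\xi_1$, $\rho(\xi_0)=r$ and $\rho(\xi_1)\ge r+d$. By concavity,
\[
d\le\rho(\xi_1)-\rho(\xi_0)\le(\xi_1-\xi_0)\frac{\rho(\xi_1)}{\xi_1}\le(\xi_1-\xi_0)M,
\]
which proves the claim.

As $M\ge m$, we have $\lambda\le\frac45$, or else $\lambda\le1$ and $\beta\le\frac12$. Under these conditions, the elementary Lemma~\ref{lem:elementary} in \ref{app:elementary} states that
\[
\beta h(t_1)+\alpha h(t_2)\ge\beta\lambda(1-t_0).
\]
By \eqref{eq:M}, the right-hand side of \eqref{eq:split} is thus at least $\gamma M\beta\lambda(1-t_0)=\beta d(\gamma-\PP(B))$.
\end{proof}

In our application, the noise is the demand of the complementary coalition.

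\begin{proposition}[Inequality for two coalitions]\label{prop:two}
Assume \eqref{eq:setting}. Let $\tau\in[\delta,\infty]$, $B=\{W+V>\tau\}$ and $s=\PP(B)$. Then for all $k\ge0$,
\begin{equation}\label{eq:two}
\E(W-k)^+-\E[W-k;B]+\beta k\ge\beta(\alpha-s)\delta.
\end{equation}
\end{proposition}

\begin{proof}
As $\tau$ grows, $s$ decreases continuously from $\alpha$ to $0$. The case $s=0$ follows by taking a limit, so we assume $s\in(0,\alpha]$.

The left-hand side of \eqref{eq:two} is convex in $k$, with derivative $s+\beta-\PP(W>k)$. It suffices to consider its minimizer on $[0,\infty)$, which is the $k$ determined by
\[
\PP(W>k)=\gamma,\qquad\text{where }\gamma=\min\{\alpha,s+\beta\}.
\]
Note that $0\le\gamma-s\le\beta$. We shall apply Lemma~\ref{lem:selection} with
\[
Z=W-k,\qquad H=\{V\le0\},\qquad r=Q_W(1-s)-k\ge0.
\]
The event $H$ is independent of $Z$ and has probability $\beta$, and $\PP(Z>r)=s$. On $B\cap H$, inequality \eqref{eq:dispersive} gives
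\[
W>\tau=Q_{W+V}(1-s)\ge Q_W(1-s)+\delta.
\]
Hence $B\cap H\subseteq\{Z>r+d\}$ for every $d\le\delta$. We distinguish two cases.
\begin{itemize}
\item Let $\alpha\le\frac12$. Then $\gamma=\alpha$ and $k=0$. Lemma~\ref{lem:saving}(c) allows the choice $d=\delta$, and the conclusion of Lemma~\ref{lem:selection} is exactly \eqref{eq:two}.

\item Let $\alpha>\frac12$. Since $\beta<\frac12$, we may choose $d=\min\{\delta,\E[Z\mid Z>0]\}$. Lemma~\ref{lem:selection} shows that the left-hand side of \eqref{eq:two} is at least $\beta\left((\gamma-s)d+k\right)$. By Lemma~\ref{lem:saving}(a),
\[
\E[Z\mid Z>0]+k=\E[W\mid W>k]\ge\E[W\mid W>0]\ge\delta,
\]
so $0\le\delta-d\le k$. By Lemma~\ref{lem:saving}(b), $(\alpha-\gamma)\delta\le\alpha k$. Therefore
\begin{align*}
(\alpha-s)\delta&=(\gamma-s)d+(\gamma-s)(\delta-d)+(\alpha-\gamma)\delta\\
&\le(\gamma-s)d+\beta k+\alpha k=(\gamma-s)d+k.
\end{align*}
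\end{itemize}
In both cases, \eqref{eq:two} follows.
\end{proof}

We can now prove the main result.

\begin{thm}[SSD-core under log-concave demands]\label{thm:main}
Let $(N,v)$ be a multiple newsvendors game whose demands are independent, nonnegative and have log-concave densities. Then
\[
\DC(v)\ne\emptyset\iff\core_{cost}(q)\ne\emptyset\iff\text{the order game satisfies \eqref{eq:balanced}}.
\]
Moreover, for every $y\in\R^n$ with $y(N)=q_N$,
\[
x^y\in\DC(v)\iff y\in\core_{cost}(q).
\]
\end{thm}

\begin{proof}
By Proposition~\ref{prop:necessary} and the Bondareva--Shapley theorem, it is enough to prove the last equivalence.

Let $y\in\core_{cost}(q)$. We know that $x^y(N)=v(N)$. Fix a nonempty $S\subsetneq N$, let $T=N\setminus S$ and put
\[
W=q_S-Y_S,\quad V=q_T-Y_T,\quad\delta=q_S+q_T-q_N,\quad\varepsilon=q_S-y(S).
\]
The core inequality of $S$ says that $\varepsilon\ge0$, and that of $T$ says that $\varepsilon\le\delta$. By Lemma~\ref{lem:lc}(a), the independent variables $W$ and $V$ have log-concave densities. Each of the events $\{W>0\}$, $\{V>0\}$ and
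\[
A=\{Y_N<q_N\}=\{W+V>\delta\}
\]
has probability $\alpha$. Hence \eqref{eq:setting} holds if $\delta>0$.

Let $w=\E[W\mid W+V]=q_S-\E[Y_S\mid Y_N]$. From \eqref{eq:leftover} and \eqref{eq:contract},
\[
v(S)=p(\alpha q_S-W^+),\qquad x^y(S)=p(\alpha q_S-D),
\]
where
\[
D=(w-\beta\varepsilon)\ind_A+\alpha\varepsilon\ind_{A^c}.
\]
Thus $x^y(S)\ssd v(S)$ is equivalent to
\begin{equation}\label{eq:goal}
\E(D-k)^+\le\E(W^+-k)^+,\qquad\forall k\in\R.
\end{equation}
For $k<0$, the left-hand side is at most $\E D^+-k$ and the right-hand side equals $\E W^+-k$. It therefore suffices to consider $k\ge0$, in which case the right-hand side equals $\E(W-k)^+$.

By Lemma~\ref{lem:lc}(b), the event $A\cap\{w>k+\beta\varepsilon\}$ coincides, up to a null set, with $B=\{W+V>\tau\}$ for some $\tau\in[\delta,\infty]$. Put $s=\PP(B)\le\alpha$. Since $\E[w;B]=\E[W;B]$, we have
\[
\E(D-k)^+=\E[W-k;B]-\beta\varepsilon s+\beta(\alpha\varepsilon-k)^+.
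\]
If $k\ge\alpha\varepsilon$, this is at most $\E[W-k;B]\le\E(W-k)^+$. If $k<\alpha\varepsilon$, then $\delta\ge\varepsilon>0$, and Proposition~\ref{prop:two} gives
\begin{align*}
\E(D-k)^+&=\E[W-k;B]+\beta(\alpha-s)\varepsilon-\beta k\\
&\le\E[W-k;B]+\beta(\alpha-s)\delta-\beta k\le\E(W-k)^+.
\end{align*}
This proves \eqref{eq:goal}, so $x^y\in\DC(v)$.

Conversely, let $x^y\in\DC(v)$ and $a_i=\operatorname{ess\,inf}Y_i$. For every $S$, we have $\E[Y_S\mid Y_N]\le Y_N-a(N\setminus S)$. For $0<\eta<q_N-a(N)$, the event $Y_N<a(N)+\eta$ has positive probability, and on this event
\[
x^y(S)\le p(a(S)+\eta)-c\,y(S).
\]
By \eqref{eq:floor}, $x^y(S)\ge p\,a(S)-cq_S$ almost surely. Letting $\eta\to0$ gives $y(S)\le q_S$.
\end{proof}

\begin{rem}
The theorem remains true if all coalitions must meet a common service level $\alpha'\in[\alpha,1)$, i.e., if $q_S=Q_{Y_S}(\alpha')$. The proofs of necessity do not change. For sufficiency, apply the theorem with the purchasing price $c'=p(1-\alpha')\le c$. Returning to the price $c$ lowers $v(S)$ by $(c-c')q_S$, and it lowers $x^y(S)$ only by $(c-c')y(S)$.
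\end{rem}

The theorem of \citet{muller2002} holds for all demand distributions, and Proposition~\ref{prop:necessary} holds for all independent ones. One might thus expect log-concavity to be a mere convenience. The next example shows that the characterization fails for general independent demands, even for integer demands with log-concave probability mass functions.

\begin{example}\label{ex:discrete}
Let $Y_1,Y_2,Y_3$ be independent. Let $Y_1$ equal $0$ with probability $\frac1{20}$ and $1$ otherwise, and let $Y_2,Y_3$ be uniform on $\{0,1,2\}$. Take $p=1$ and $c=0.66$, so that $\alpha=0.34$. The optimal orders are unique:
\[
q_1=q_2=q_3=q_{12}=q_{13}=1,\qquad q_{23}=q_N=2.
\]
Hence $(0,1,1)\in\core_{cost}(q)$. The expected unsold stocks $e_S=\E(q_S-Y_S)^+$ satisfy
\[
e_1=\tfrac1{20},\qquad e_{12}=e_{13}=\tfrac1{60},\qquad e_{23}=\tfrac49,\qquad e_N=\tfrac{23}{180}.
\]
Suppose that $x\in\DC(v)$. By \eqref{eq:leftover}, $\E(\alpha q_S-x(S))^+\le e_S$, so every event $C$ satisfies $\E[x(S);C]\ge\alpha q_S\PP(C)-e_S$. Take $C=\{x(N)<2\alpha\}$. Then $\PP(C)=\frac{11}{90}$ and $\E[x(N);C]=2\alpha\PP(C)-e_N$. Using $x_1=x(\{1,2\})+x(\{1,3\})-x(N)$ on $C$, and the coalition $\{1\}$ on $C^c$, we obtain
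\[
\E x_1\ge(e_N-2e_{12})+\left(\tfrac{79}{90}\alpha-e_1\right)>\tfrac{91}{270}>\tfrac13.
\]
On the other hand, $\E x_1\le\E v(N)-\E v(\{2,3\})=e_{23}-e_N=\frac{19}{60}<\frac13$. Thus $\DC(v)=\emptyset$.
\end{example}

\subsection{Comparison with linear payoffs}

Payoffs with stock shares are in general not linear in $v(N)$. This cannot be avoided, even for uniform demands.

\begin{example}\label{ex:linear}
Let $Y_1\sim U[0,16]$ and $Y_2,Y_3\sim U[0,1]$ be independent, and let $p=2$, $c=1$. Then $q_S=\E Y_S$ is additive, so $\DC(v)\ne\emptyset$ by Theorem~\ref{thm:main}. We show that $\DC^{(d,r)}(v)=\emptyset$.

Let $M_S=\min(Y_S,q_S)$, so that $v(S)=2M_S-q_S$. A payoff with transfer payments can be written as $x_i=2r_iM_N-b_i$ with $b(N)=q_N$. Suppose that it lies in the SSD-core. Since $\operatorname{ess\,inf}M_N=0$, inequality \eqref{eq:floor} gives $b_i\le q_i$, and hence $b_i=q_i$ for all $i$. It follows that $r(S)M_N\ssd M_S$ for all $S$.

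We have $\E M_{\{1\}}=6$, while Jensen's inequality gives $\E M_N\le\E\min(Y_1+1,9)=7$. Hence $r_1\ge\frac67$. Further,
\[
L_{M_{\{2,3\}}}(\tfrac18)=\int_0^{1/8}\sqrt{2u}\,du=\tfrac1{24},\qquad L_{M_N}(\tfrac18)\le\E[Y_N;Y_1<2]=\tfrac14.
\]
Hence $r_2+r_3\ge\frac16$, which contradicts $r(N)=1$.
\end{example}

Both examples rely on differences among the players. For identical players, the equal split suffices and no assumption on densities is needed.

\begin{proposition}\label{prop:iid}
Let $(N,v)$ be a multiple newsvendors game with independent and identically distributed demands. Then $\DC(v)\ne\emptyset$ if and only if $q_N/n\le q_S/|S|$ for all nonempty $S$. In that case, the payoff $x_i=v(N)/n$ lies in $\DC(v)$.
\end{proposition}

\begin{proof}
For necessity, take a point of $\core_{cost}(q)$ from Proposition~\ref{prop:necessary} and average it over all permutations of the players.

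For sufficiency, let $t\in[0,1]$ and $t'=\min(t,\alpha)$. Integrating $Q_{v(S)}=p\min(Q_{Y_S},q_S)-cq_S$ gives
\[
L_{v(S)}(t)=p\left(L_{Y_S}(t')-(t'-\alpha t)\,q_S\right),\qquad\text{where }t'-\alpha t\ge0.
\]
Put $\theta=|S|/n$. We have $\theta Y_N=\E[Y_S\mid Y_N]\ssd Y_S$, so $\theta L_{Y_N}\ge L_{Y_S}$. Together with $\theta q_N\le q_S$, this yields $\theta L_{v(N)}\ge L_{v(S)}$.
\end{proof}

\section{Prices and cooperation of risk-averse newsvendors}

In this section, we translate the characterization into a condition on prices. We first treat symmetric densities and then interpret the results in terms of the model.

\subsection{Cooperation under symmetric distributions}

We need one fact from convex geometry. If a random vector $Z\in\R^n$ has an even log-concave density and $\gamma\in(\frac12,1)$, then
\begin{equation}\label{eq:norm}
\|\theta\|=Q_{\langle\theta,Z\rangle}(\gamma)\quad\text{is a norm on }\R^n.
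\end{equation}
This is the theorem on floating bodies of \citet{meyer1991}, in its form for log-concave measures; see \citet{lagoa2005} and \citet{bobkov2010}.

We call $\omega\ge0$ a \emph{stabilizing subsidy} if the SSD-core is nonempty after $v(N)$ is replaced by $v(N)+\omega$.

\begin{thm}[SSD-core under symmetric demands]\label{thm:symmetric}
Let $n\ge2$ and let the demands be independent and nonnegative, each with a log-concave density symmetric about its mean. Then
\[
\DC(v)\ne\emptyset\iff p\ge2c.
\]
If $p<2c$, the least stabilizing subsidy is $c\left(q_N-\sum_{i\in N}q_i\right)>0$.
\end{thm}

\begin{proof}
If $p=2c$, then $\alpha=\frac12$ and $q_S=\E Y_S$. The order game is additive, so Theorem~\ref{thm:main} applies.

Let $p\ne2c$. We use \eqref{eq:norm} with $Z_i=Y_i-\E Y_i$ and $\gamma=\max(\alpha,\beta)$. Denote by $\chi_S\in\R^n$ the incidence vector of $S$, and let $g$ be a subgradient of the norm at $\chi_N$. Then $g(S)\le\|\chi_S\|$ for all $S$, with equality for $S=N$.

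If $p>2c$, then $q_S=\E Y_S+\|\chi_S\|$. The vector $y_i=\E Y_i+g_i$ lies in $\core_{cost}(q)$, and Theorem~\ref{thm:main} gives $\DC(v)\ne\emptyset$.

If $p<2c$, then $q_S=\E Y_S-\|\chi_S\|$. The triangle inequality gives $q_S\ge\sum_{i\in S}q_i$ for all $S$. We claim that the inequality is strict for $S=N$. Otherwise $\|\chi_1+\chi_2\|=\|\chi_1\|+\|\chi_2\|$, and hence $\|\chi_1+t\chi_2\|=\|\chi_1\|+t\|\chi_2\|$ for all $t\in[0,1]$. In terms of the distribution function $F$ of $Z_1$, this says that
\[
\E F\left(\|\chi_1\|+t(\|\chi_2\|-Z_2)\right)=\gamma,\qquad t\in[0,1].
\]
The function $F$ is Lipschitz and has a positive derivative at $\|\chi_1\|$, which is an interior point of the support. Differentiating at $t=0$ and using $\E Z_2=0$, we get $F'(\|\chi_1\|)\,\|\chi_2\|=0$, a contradiction.

Thus $\omega^*=c(q_N-\sum_iq_i)$ is positive. By Proposition~\ref{prop:necessary}, every stabilizing subsidy $\omega$ satisfies $\sum_i\vlow(\{i\})\le\vlow(N)+\omega$, which means $\omega\ge\omega^*$. In particular, $\DC(v)=\emptyset$.

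It remains to show that $\omega^*$ is stabilizing. The vector $y'_i=\E Y_i-g_i$ satisfies $y'(S)\ge q_S$ and $y'(N)=q_N$. Put
\[
x_i=p\left(Y_i\ind_{\{Y_N<q_N\}}+y_i'\ind_{\{Y_N\ge q_N\}}\right)-cq_i.
\]
Then $x(N)=v(N)+\omega^*$, and $x(S)\ge p\min(Y_S,q_S)-cq_S=v(S)$ for all $S$.
\end{proof}

The threshold depends neither on the number of newsvendors nor on the sizes of their markets. Skewness can move it, as we see in the exponential setting of \citet{gerchak1992}.

\begin{example}
Let two newsvendors have independent exponential demands with mean one. Each orders $t=\ln(p/c)$ on his own. The condition $q_N\le2t$ reads $(1+2t)e^{-2t}\le e^{-t}$. Hence $\DC(v)\ne\emptyset$ if and only if $p/c\ge\kappa$, where $\kappa\approx3.51$ is the root greater than one of $\kappa=1+2\ln\kappa$.
\end{example}

\subsection{Interpretation of the conditions}

In the setting of Theorem~\ref{thm:main}, the stock sells out with probability $c/p$. Therefore
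\[
\E x_i^y=p\,\E[Y_i;Y_N<q_N],
\]
which does not depend on $y$. A unit of stock is a fair bet: it costs $c$ and pays $p$ if the pool sells out. The division $y$ only decides who holds the $q_N$ bets that the joint order creates. A coalition $S$ has two concerns about this division:
\begin{itemize}
\item When total demand is very low, $S$ must not lose more than it could lose alone. This is the condition $y(S)\le q_S$.
\item When total demand is high, $S$ is paid only for its own stock, so this stock must not be too small. By Proposition~\ref{prop:two}, it is enough that $S$ holds its marginal contribution to the order, $y(S)\ge q_N-q_{N\setminus S}$.
\end{itemize}
The second condition for $S$ is the first condition for $N\setminus S$. This explains why a single deterministic core settles all the dominance relations.

The first concern relies on demand being bounded below. If one formally allows independent normal demands, then $v(S)$ is distributed as $(p-c)\E Y_S+\sigma_SG$, where $\sigma_S^2$ is the variance of $Y_S$ and $G$ is a fixed random variable with negative mean. Since $tG\ssd G$ for $t\in[0,1]$, the payoff $x_i=(p-c)\E Y_i+(\sigma_i^2/\sigma_N)G$ lies in the SSD-core at all prices. The normal approximation thus hides the threshold of Theorem~\ref{thm:symmetric}.

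\section{Conclusion}

We characterized nonemptiness of the SSD-core of the multiple newsvendors game for independent nonnegative demands with log-concave densities. The definition ranges over all random payoffs and all risk-averse preferences, yet the answer depends only on the optimal orders of the coalitions. Whenever stability is possible, it is achieved by an explicit contract written on total sales, and each player receives in expectation his classical risk-neutral allocation. For symmetric densities, the condition becomes $p\ge2c$.

The characterization has limits. Our proof uses independence in both directions, and we make no claim about correlated demands. Example~\ref{ex:discrete} shows that discrete demands require additional conditions, except in special cases such as Proposition~\ref{prop:iid}. We also keep the convention of \citet{ryzak2024} that a coalition's order maximizes its expected profit, or meets a higher common service level. Coalitions that order less because of their risk aversion are not covered.

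One quantitative question remains. Under the assumptions of Theorem~\ref{thm:main}, Proposition~\ref{prop:necessary} shows that every stabilizing subsidy is at least $c$ times the largest violation of \eqref{eq:balanced}. Theorem~\ref{thm:symmetric} shows that this bound is attained for symmetric densities. We do not know whether it is attained for skewed ones.

\appendix

\section{An elementary inequality}\label{app:elementary}

Here we prove the inequality used at the end of the proof of Lemma~\ref{lem:selection}. Recall that $h(t)=1-t+t\ln t$ for $t>0$ and $h(0)=1$.

\begin{lemma}\label{lem:elementary}
Let $\beta=1-\alpha\in(0,1)$ and $\lambda\in(0,1]$, and suppose that $\lambda\le\frac45$ or $\beta\le\frac12$. If $t_1,t_2\ge0$ and $t_0=\beta t_1+\alpha t_2$ satisfy $t_1\le e^{-\lambda}t_0$, then
\[
\beta h(t_1)+\alpha h(t_2)\ge\beta\lambda(1-t_0).
\]
\end{lemma}

\begin{proof}
For every $b\in\R$, the tangent to the convex function $h$ at $e^{-b}$ gives $h(t)\ge1-e^{-b}-bt$. Let $g\ge0$ and put $b=\beta(\lambda-ge^{-\lambda})$. We use the tangent with parameter $b+g$ for $t_1$ and the one with parameter $b$ for $t_2$:
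\begin{align*}
\beta h(t_1)+\alpha h(t_2)&\ge1-e^{-b}(\alpha+\beta e^{-g})-bt_0-\beta gt_1\\
&\ge1-e^{-b}(\alpha+\beta e^{-g})-\beta\lambda t_0.
\end{align*}
It remains to choose $g$ so that
\begin{equation}\label{eq:choice}
\alpha+\beta e^{-g}\le(1-\beta\lambda)e^b.
\end{equation}

Suppose first that $\lambda\le\frac45$, and take $g=\lambda e^\lambda$. Then $b=0$, and \eqref{eq:choice} is equivalent to
\[
f(\lambda):=\lambda e^\lambda+\ln(1-\lambda)\ge0.
\]
The derivative $f'$ has the sign of the concave function $\lambda+\ln(1-\lambda^2)$, which vanishes at $0$ and is positive just to the right of $0$. Thus $f$ first increases and then decreases, and its minimum on $[0,\frac45]$ is attained at an endpoint. We have $f(0)=0$ and $f(\frac45)>1.76-\ln5>0$.

Suppose now that $\frac45<\lambda\le1$ and $\beta\le\frac12$, and take $g=\lambda+\ln2$. The number $u=\lambda-1+\frac12e^{-\lambda}$ is positive, because it increases with $\lambda$ and $e^{-4/5}>\frac25$. Since $1-\beta\lambda\ge\frac12$,
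\[
\alpha+\beta e^{-g}=1-\beta\lambda+\beta u\le(1-\beta\lambda)(1+2\beta u)\le(1-\beta\lambda)e^{2\beta u}.
\]
So \eqref{eq:choice} follows from $2u\le\lambda-ge^{-\lambda}$, which is equivalent to
\[
(2-\lambda)e^\lambda-1-\lambda\ge\ln2.
\]
The left-hand side has derivative $(1-\lambda)e^\lambda-1\le0$. It is therefore at least its value at $\lambda=1$, which is $e-2>\ln2$.
\end{proof}

\end{document}
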